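# Genericity Identifies Every Layer of a Sigmoidal Neural ODE from One Distribution, in Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

## Abstract

When a generative model fits its data exactly, is the effect of an intervention on a hidden layer determined? We study this question at infinite depth, for neural ODE generators in dimension at least five. The vector field is a one-hidden-layer network with saturating activations and depth-dependent weights. The latent density is unknown and has a Lipschitz score. We give an explicit genericity condition and prove that two generic models with the same output distribution have the same latent law, hidden layers, weights and activations, up to order, signs and a reparameterization of depth. For latent laws with Gaussian-type tails, the condition holds almost surely after independent random polynomial perturbations of the weights. A generic model also has the shortest path of input directions among all solutions, uniquely so among those whose directions keep moving. On bounded classes of tanh networks with Gaussian latents, penalizing this length therefore recovers the layers consistently from samples. Tying input and output weights can destroy identifiability.

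## 1 Introduction

Besserve, Sun, Janzing and Schölkopf (2021) read a deep generator as a causal chain, and call *extrapolation* the prediction of its output after an intervention on a hidden layer. They describe two obstacles. The output distribution need not determine the generator, and the generator does not determine its layers, since $f_2\circ f_1=(f_2\circ\omega)\circ(\omega^{-1}\circ f_1)$. They propose to choose among solutions by *Independence of Mechanisms* (IM): successive mechanisms should be in generic position. They show that correct extrapolation implies genericity for suitable contrasts, and they analyze two-layer linear models. To rely on the principle one needs a converse, stating that a generic solution extrapolates correctly.

In this paper, **we prove such a converse for nonlinear generators with a continuum of layers, using only the output distribution**. We consider continuous normalizing flows (Chen et al. 2018) such as

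$$\dot x=\sum_{j=1}^m a_j(t)\tanh\big(W_j(t)\cdot x+b_j(t)\big),\qquad x\in\mathbb R^d,\quad d\ge5. \tag{1}$$

The weights are unknown functions of depth, with no parametric form. The width, the saturating activations and the latent density, assumed to have a Lipschitz score, may also be unknown. Theorem 1 shows that a distribution has at most one generic model, up to trivial changes. Its layers are analytic in the case (1), so the result does not depend on kinks or roughness.

Our genericity is a general position condition, and differs from the contrast ratio of Besserve et al. It has the same origin: it holds when mechanisms undergo independent random transformations, under the assumptions of Proposition 1.

**Appendix.** Proofs are in App. A. The classical facts they use are stated in App. B.

**Related Work.** Recovering weights from an *input–output map* was studied by Sussmann (1992) for shallow networks, and by Fefferman (1994) and Vlačić and Bölcskei (2021) for deep ones. Dahlgren, Marchetti and Kohn (2026) treat polynomial residual networks. Albertini and Sontag (1993) identify continuous-time networks with constant weights from their responses to input signals. These results concern finitely many parameters and observed inputs.

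Without observed inputs, even the end-to-end map is unidentifiable in general (Hyvärinen and Pajunen 1999). It can be identified using auxiliary variables (Khemakhem et al. 2020), piecewise affine maps with mixture priors (Kivva et al. 2022), conformal maps (Buchholz, Besserve and Schölkopf 2022), analytic maps of Laplace-like sources (Manring and Huang 2026), or several transported densities (Botvinick-Greenhouse and Yang 2026). These works do not recover intermediate layers from one distribution. For neural ODEs, research has focused on which maps can be approximated (Li, Lin and Shen 2023), and on regularizing the many flows that fit a distribution (Finlay et al. 2020).

We use several earlier ideas. Modelling IM by random group elements comes from Besserve et al. (2018). Using saturation at infinity to separate units goes back at least to Kůrková and Kainen (1994). Lemmas 3 and 4 are smooth counterparts of biduality and of the generic injectivity of tangential projections (see Chiantini and Ciliberto 2002). The selection of a shortest solution is reminiscent of Hambly and Lyons (2010), who start from the full signature of a path.

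## 2 Extrapolation in Generative Models of Infinite Depth

### 2.1 Neural ODEs as Structural Causal Models

We count depth from the output ($t=0$) to the latent variable ($t=1$). The generator runs the equation backwards.

**Model 1 (Sigmoidal neural ODE).** There are finitely many *units*. Unit $j$ is active on a closed interval $I_j\subset[0,1]$ of positive length, and these intervals cover $[0,1]$. A *neuron* is a pair $n=(j,t)$ with $t\in I_j$, and $t_n=t$ is its depth. The set $N$ of neurons is the disjoint union of the $I_j$, with Lebesgue measure $dn$. A dot denotes differentiation in depth. Each neuron has:

- a unit input direction $w_n\in\mathbb R^d$, of class $C^2$ in $n$;
- an output weight $a_n\in\mathbb R^d$, continuous in $n$;
- an activation $\sigma_n$, with $\sigma_n(z),\sigma_n'(z),\sigma_n''(z)$ jointly continuous and
$$\sigma_n(\pm\infty)=\pm1,\qquad |\sigma_n'(z)|\le \frac{C}{1+z^2},\qquad |\sigma_n''(z)|\le C .$$

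The encoders $\psi_t$ are the diffeomorphisms solving

$$\psi_t(x)=x+\int_{t_n<t}a_n\,\sigma_n\big(w_n\cdot\psi_{t_n}(x)\big)\,dn . \tag{2}$$

The latent variable $Z$ has density $e^{-U}$, with $\nabla U$ Lipschitz. We observe $X=\psi_1^{-1}(Z)$, and the hidden layer at depth $t$ is $V_t=\psi_t(X)$.

The parameter $\theta$ comprises all these objects, including $U$, and $\mathcal D_\theta$ denotes the law of $X$. The coordinates of $Z$ need not be independent.

**Example 1 (tanh networks).** Equation (1), with $W_j$ of class $C^2$ and nonvanishing and with $a_j,b_j$ continuous, is the case $w_n=W_n/|W_n|$ and $\sigma_n(z)=\tanh(|W_n|z+b_n)$.

Each depth gives a causal chain $Z\to V_t\to X$, with mechanisms $f_1=\psi_t\circ\psi_1^{-1}$ and $f_2=\psi_t^{-1}$. An intervention $g$ on $V_t$ turns the output into $\psi_t^{-1}\circ g\circ\psi_t(X)$. As $g$ ranges over a group $\mathcal G$, the resulting laws form the *extrapolated class* of Besserve et al. (2021). Two solutions are *$\mathcal G$-equivalent* when their classes coincide.

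### 2.2 Redundancy in the Solution Set

The solution set is $S_\theta=\{\tilde\theta:\mathcal D_{\tilde\theta}=\mathcal D_\theta\}$, where $\tilde\theta$ ranges over all of Model 1. Some of its redundancy is harmless. One can reorder neurons, reparameterize depth, or *flip* a neuron by replacing $(a,w,\sigma(z))$ with $(-a,-w,-\sigma(-z))$.

**Definition 1 (Equivalence).** The parameters $\theta$ and $\tilde\theta$ are *equivalent* if $\tilde U=U$ and there is an absolutely continuous increasing homeomorphism $\tau$ of $[0,1]$ such that:

- $\tilde\psi_{\tau(t)}=\psi_t$ for every $t$;
- for almost every $t$, the neurons of $\theta$ at depth $t$ are, up to order and flips, those of $\tilde\theta$ at depth $\tau(t)$ with output weights multiplied by $\dot\tau(t)$.

The solution set always contains inequivalent parameters. For instance, any block followed by its inverse can be inserted at any depth. A selection principle is therefore needed. We consider genericity, and also the *length*

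$$\mathcal L(\theta)=\int_N|\dot w_n|\,dn ,$$

which is the total angle through which the input directions turn.

We call $\theta$ *moving* if $\dot w_n\ne0$ for almost every $n$. In that case, $\Psi_u$ denotes the encoder at the depth where a fraction $u\in[0,1]$ of the length has been covered.

### 2.3 Genericity from Independence of Mechanisms

Write $T_n=\operatorname{span}(w_n,\dot w_n)$.

**Definition 2 (Genericity).** The parameter $\theta$ is *generic* if:

- **(G1)** for almost every pair $(n,k)$, the vectors $w_n,\dot w_n,\ddot w_n,w_k,\dot w_k$ are linearly independent, and $w_n\cdot a_k\neq0$;
- **(G2)** for almost every $n$, no $k\ne n$ has $w_k=\pm w_n$;
- **(G3)** for every $t<1$, the directions $\{w_n:t_n>t\}$ span $\mathbb R^d$;
- **(G4)** for almost every $n$ and almost every $\xi\in T_n^\perp$, we have $\limsup_{R\to\infty}|a_n\cdot\nabla U(R\xi)|/R>0$.

The definition involves only the candidate solution. Condition (G1) requires $d\ge5$ and implies that $\theta$ is moving. For a standard Gaussian latent, (G4) says that $a_n\notin T_n$ almost everywhere.

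We say that $U$ has *Gaussian-type tails* if $\limsup_R|\nabla U(R\xi)|/R>0$ for every $\xi\neq0$. Examples are strongly log-concave laws and finite Gaussian mixtures with a common covariance.

**Proposition 1 (IM implies genericity).** *Let $d\ge5$ and let $U$ have Gaussian-type tails. In each of the following cases, the parameter is almost surely generic.*

*(a) Independent rotations. Suppose that each unit has $w_j$ of class $C^\infty$, satisfies (G2) on its own, and has, almost everywhere, $a_j\ne0$ and $w_j,\dot w_j,\dots,w_j^{(4)}$ linearly independent. Suppose that at least $d/5$ units are active at depth $1$. Replace $(w_j,a_j)$ by $(g_jw_j,h_ja_j)$, with all $g_j,h_j$ independent and Haar distributed on $O(d)$.*

*(b) Independent perturbations. Take arbitrary $C^2$ curves $W_j$ and continuous curves $A_j$ in $\mathbb R^d$. Set $w_j=(W_j+P_j)/|W_j+P_j|$ and $a_j=A_j+c_j$. Here the $P_j$ are vector polynomials of degree $d-1$, the $c_j$ are vectors, and all scalar coefficients are independent and have densities.*

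The perturbations in (b) can be arbitrarily small. Generic weights are thus prevalent in the sense of Hunt, Sauer and Yorke (1992).

### 2.4 Genericity Restores Identification

**Theorem 1.** *Let $d\ge5$, let $\theta$ be a generic parameter of Model 1, and let $\tilde\theta\in S_\theta$.*

*(i) Every input direction of $\theta$ occurs in $\tilde\theta$ up to sign, and $\mathcal L(\tilde\theta)\ge\mathcal L(\theta)$.*

*(ii) If $\tilde\theta$ is generic, or if $\tilde\theta$ is moving and $\mathcal L(\tilde\theta)=\mathcal L(\theta)$, then $\tilde\theta$ is equivalent to $\theta$.*

The two models are not assumed to share their width, activations or latent law. The word "moving" cannot be omitted, because cancelling blocks with constant weights have zero length.

**Corollary 1 (Extrapolation).** *Under (ii), $\tilde\Psi_u=\Psi_u$ for all $u$. The two models therefore predict the same outcome for every intervention on every layer, sample by sample, and are $\mathcal G$-equivalent for every $\mathcal G$. If both are tanh networks with Gaussian latents, the hypothesis $\tilde\theta\in S_\theta$ can be weakened to proportionality of their densities on one nonempty open set.*

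### 2.5 How the Tails Reveal the Layers

Consider a point $R\xi$ with $R$ large. A neuron is saturated unless $w_n\cdot\xi\approx0$. When $w_n\cdot\xi$ crosses zero, the unit is unsaturated over a depth of order $1/R$. When it only touches zero, which happens for $\xi\perp T_n$, that depth is of order $R^{-1/2}$. One neuron out of a continuum then dominates the variation of the score $\nabla\log p$.

This neuron's activation appears in the score with an offset created by the neurons before it:

$$\beta_n(\xi)=\int_{t_k<t_n}(w_n\cdot a_k)\operatorname{sign}(w_k\cdot\xi)\,dk . \tag{3}$$

Varying $\xi$ in $T_n^\perp$ and inverting (3) gives the kernel $\mathbf 1[t_k<t_n]\,w_n\cdot a_k$. This is the weighted graph of direct influences between the neurons of the encoder. It determines their order and their output weights.

A simpler form of the argument applies at finite depth, for example to planar flows (Rezende and Mohamed 2015). A *finite residual generator* has a standard Gaussian latent and an encoder composed of finitely many layers $x\mapsto x+\sum_n a_n\sigma_n(w_n\cdot x)$. The sums are finite and nonempty, the neurons are as in Model 1, and each Jacobian determinant is bounded below by a positive constant.

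**Proposition 2.** *Let $d\ge3$. Suppose that, in a finite residual generator, any two or three of the $w_n$ are linearly independent, $a_n\notin\mathbb Rw_n$ for all $n$, and $w_n\cdot a_k\ne0$ for $n\ne k$. Then any finite residual generator with the same distribution and no more neurons has the same layers, up to order and flips within layers.*

## 3 How Training Choices Affect Extrapolation

### 3.1 Tied Weights Hide Layers

Besserve et al. (2021) find that stochastic gradient descent can make successive linear factors alike, and that this harms extrapolation. In Model 1, the analogous dependence is an alignment of output weights with input weights.

**Proposition 3.** *Consider a moving tanh network with a standard Gaussian latent and $a_n=c_nw_n$ for scalars $c_n$. For every $t_0\in(0,1)$, deleting all layers beyond $t_0$ and taking $V_{t_0}$ as the latent variable gives, after rescaling depth, a strictly shorter solution in Model 1.*

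Such networks can satisfy (G1)–(G3). Theorem 1 thus fails without (G4), since tied layers can be absorbed into the unknown latent law.

### 3.2 Enforcing Short Weight Paths

Penalties on the variation of weights across depth are used for stability (Haber and Ruthotto 2017). Theorem 1 shows that a penalty of this kind also selects the true layers.

Fix $M$. Let $\mathcal C$ be the class of networks (1) with a standard Gaussian latent and width at most $M$, such that $W_j,\dot W_j,\ddot W_j,a_j,b_j$ are bounded by $M$ and $M$-Lipschitz, and $|W_j|,|\dot w_j|\ge1/M$. Let $\hat P_\nu$ be the empirical law of $\nu$ independent samples from $\mathcal D_\theta$, and let $\operatorname{dist}$ be the Wasserstein-1 distance.

**Corollary 2.** *Let $d\ge5$, let $\theta\in\mathcal C$ be generic, and let $\hat\theta_\nu$ minimize*

$$\operatorname{dist}(\hat P_\nu,\mathcal D_\vartheta)+\frac{\mathcal L(\vartheta)}{\log\nu}\qquad\text{over }\vartheta\in\mathcal C .$$

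*Almost surely, the estimated encoders $\hat\Psi_u$ and their inverses converge to $\Psi_u$ and $\Psi_u^{-1}$, uniformly in $u$ and locally uniformly in $x$. The predicted effect of every continuous intervention therefore converges to the true one.*

**Conclusion.** For sigmoidal neural ODEs in dimension at least five, genericity removes both obstacles to extrapolation: it identifies the generator and its decomposition into layers. We do not cover unbounded activations, vector fields with several hidden layers, or ODEs with constant input directions. We also give no convergence rate. The proof uses the tails of the density, and rates may be slow.

## Ethical Impact

This work is theoretical. Its guarantees assume a correctly specified model, and do not certify causal conclusions drawn from a finite dataset.

## References

Albertini, F.; and Sontag, E. 1993. For neural networks, function determines form. *Neural Networks* 6.

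Besserve, M.; Shajarisales, N.; Schölkopf, B.; and Janzing, D. 2018. Group invariance principles for causal generative models. *AISTATS*.

Besserve, M.; Sun, R.; Janzing, D.; and Schölkopf, B. 2021. A theory of independent mechanisms for extrapolation in generative models. *AAAI*. arXiv:2004.00184.

Botvinick-Greenhouse, J.; and Yang, Y. 2026. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671.

Buchholz, S.; Besserve, M.; and Schölkopf, B. 2022. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*.

Chen, R. T. Q.; Rubanova, Y.; Bettencourt, J.; and Duvenaud, D. 2018. Neural ordinary differential equations. *NeurIPS*.

Chiantini, L.; and Ciliberto, C. 2002. Weakly defective varieties. *Trans. AMS* 354.

Dahlgren, I.; Marchetti, G. L.; and Kohn, K. 2026. Polynomial residual networks are generically identifiable. arXiv:2610.33738.

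Fefferman, C. 1994. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.

Finlay, C.; Jacobsen, J.-H.; Nurbekyan, L.; and Oberman, A. 2020. How to train your neural ODE. *ICML*.

Fournier, N.; and Guillin, A. 2015. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields* 162.

Haber, E.; and Ruthotto, L. 2017. Stable architectures for deep neural networks. *Inverse Problems* 34.

Hambly, B.; and Lyons, T. 2010. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. Math.* 171.

Hunt, B.; Sauer, T.; and Yorke, J. 1992. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27.

Hyvärinen, A.; and Pajunen, P. 1999. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.

Khemakhem, I.; Kingma, D.; Monti, R.; and Hyvärinen, A. 2020. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.

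Kivva, B.; Rajendran, G.; Ravikumar, P.; and Aragam, B. 2022. Identifiability of deep generative models without auxiliary information. *NeurIPS*.

Kůrková, V.; and Kainen, P. 1994. Functionally equivalent feedforward neural networks. *Neural Computation* 6.

Li, Q.; Lin, T.; and Shen, Z. 2023. Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.* 25.

Manring, I.; and Huang, K. 2026. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.

Rezende, D.; and Mohamed, S. 2015. Variational inference with normalizing flows. *ICML*.

Rubin, B. 1999. Inversion and characterization of the hemispherical transform. *J. Anal. Math.* 77.

Sussmann, H. 1992. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5.

Vlačić, V.; and Bölcskei, H. 2021. Affine symmetries and neural network identifiability. *Adv. Math.* 376.

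# Technical Appendix

Throughout, $p$ is the density of $X$, $F=-\nabla\log p$, and $J_t=D\psi_t$. The orthogonal projection onto $T_n^\perp$ is $\Pi_n$, and $\mathcal H^1$ is one-dimensional Hausdorff measure.

The neurons of $\tilde\theta$ form a set $\tilde N$ disjoint from $N$. We use the letters $w_k,a_k,\sigma_k,t_k,\beta_k$ for both networks, and compute $\beta_k$ in the network containing $k$.

## A Proofs of Main Text Results

### A.1 The score far from the origin

Call $\xi\in\mathbb R^d$ *admissible* for a network if every zero of $g(k)=w_k\cdot\xi$ is an interior point of its interval at which $\dot g\ne0$ or $\ddot g\ne0$. The zeros are then isolated, hence finite in number. Let $D(\xi)$ be the set of double zeros, where $g=\dot g=0$.

**Lemma 1.** *Let $\xi$ be admissible, and let $R\to\infty$ along a sequence such that $\nabla U(R\xi)/R\to\zeta$. Then, for every $y\in\mathbb R^d$,*

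$$R^{-1/2}\big(F(R\xi+y)-F(R\xi)\big)\longrightarrow B(y)-B(0),$$

*where*

$$B(y)=\sum_{k\in D(\xi)}(a_k\cdot\zeta)\,w_k\int_{\mathbb R}\sigma_k'\Big(w_k\cdot y+\beta_k(\xi)+\tfrac12(\ddot w_k\cdot\xi)s^2\Big)ds . \tag{4}$$

*Proof.* Put $x=R\xi+y$ and $z_k=w_k\cdot\psi_{t_k}(x)$. The activations and their derivatives are uniformly bounded. Hence $\psi_t(x)-x$ and $J_t(x)$ are bounded, and $z_k=Rg(k)+O(1)$ uniformly in $k$. Dominated convergence in (2) gives, uniformly in $t$,

$$\psi_t(x)-x\longrightarrow Y_t:=\int_{t_k<t}a_k\operatorname{sign}g(k)\,dk .$$

The function $Y_t$ is continuous, and $w_k\cdot Y_{t_k}=\beta_k(\xi)$. Differentiating (2) gives

$$J_t-I=\int_{t_k<t}a_kw_k^\top\sigma_k'(z_k)\,J_{t_k}\,dk,\qquad |\sigma_k'(z_k)|\le\frac{C'}{1+R^2g(k)^2}. \tag{5}$$

The integral of this bound is $O(R^{-1/2})$ near a double zero, and $O(R^{-1})$ outside fixed neighborhoods of the double zeros. Thus $J_t=I+O(R^{-1/2})$ uniformly in $t$.

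Near a double zero $k$, substitute $k+s/\sqrt R$ for the variable of integration. Then

$$z_{k+s/\sqrt R}\longrightarrow w_k\cdot y+\beta_k(\xi)+\tfrac12\ddot g(k)s^2,$$

and the integrand is dominated by $C''/(1+s^4)$. Therefore

$$\sqrt R\,\big(J_1(x)-I\big)\longrightarrow\sum_{k\in D(\xi)}a_kw_k^\top\int_{\mathbb R}\sigma'_k\Big(w_k\cdot y+\beta_k(\xi)+\tfrac12\ddot g(k)s^2\Big)ds. \tag{6}$$

The change of variables formula gives $F=J_1^\top\nabla U(\psi_1)-\nabla\log\det J_1$. By Liouville's formula,

$$\log\det J_1=\int_N(a_k\cdot w_k)\,\sigma_k'(z_k)\,dk ,$$

which has a bounded gradient. Since $\nabla U$ is Lipschitz and $\psi_1(x)=R\xi+O(1)$, we obtain

$$F(R\xi+y)=J_1(R\xi+y)^\top\nabla U(R\xi)+O(1).$$

Subtract the same identity at $y=0$, divide by $\sqrt R$, and apply (6). ∎

Each summand of (4) is unchanged by flipping its unit.

For $\kappa\ne0$ and continuous $h$ with $|h(z)|\le C/(1+z^2)$, define the Abel transform

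$$\mathcal A h(z)=\int_{\mathbb R}h(z+\kappa s^2/2)\,ds .$$

We will use the following fact:

$$\text{if }\mathcal Ah\text{ is constant, then }h=0. \tag{7}$$

Indeed, $\mathcal Ah(z)\to0$ as $\kappa z\to+\infty$, so the constant is zero. Fubini's theorem and polar coordinates give

$$0=\mathcal A^2h(z)=2\pi\int_0^\infty h(z+\kappa r)\,dr .$$

Differentiating in $z$ gives $h=0$.

### A.2 Geometry of the input directions

**Lemma 2.** *Let $\gamma,\gamma_1$ be $C^1$ maps from one-dimensional manifolds into a common manifold, with $\gamma$ an immersion. For almost every $s$, each $s_1$ with $\gamma_1(s_1)=\gamma(s)$ satisfies $\dot\gamma_1(s_1)=\lambda\dot\gamma(s)$ for some $\lambda\neq0$.*

*Proof.* By (B1), the critical values of $\gamma_1$ are $\mathcal H^1$-null, and their preimage under $\gamma$ is null. Now consider a coincidence $(s,s_1)$ with linearly independent velocities. In a chart, the map $(s,s_1)\mapsto\gamma(s)-\gamma_1(s_1)$ has injective differential there, so the coincidence is isolated. There are only countably many such pairs. ∎

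**Lemma 3.** *Let $\theta$ be generic and let $\tilde\theta$ be any parameter of Model 1. For almost every $n\in N$, the following hold.*

*(a) Every $k\in N\sqcup\tilde N$ with $w_k,\dot w_k\in T_n$ is an interior point. After a possible flip, it satisfies, for some $\lambda_k\ne0$,*

$$w_k=w_n,\qquad\dot w_k=\lambda_k\dot w_n,\qquad \ddot w_k-\lambda_k^2\ddot w_n\in T_n .$$

*(b) Almost every $\xi\in T_n^\perp$ is admissible for both networks, and its double zeros are exactly the neurons in (a).*

*Proof.* Let $N_0$ be the set of interior neurons of $N$ at which $w,\dot w,\ddot w$ are independent. It is open and, by (G1), has full measure.

(a) Let $E$ be the set of values $w_k$, in either network, for which $k$ is an endpoint or $\dot w_k=0$. By (B1), $\mathcal H^1(E)=0$. The unit circle of $T_n$ is parameterized by

$$(n,\phi)\longmapsto \cos\phi\;w_n+\sin\phi\;\dot w_n/|\dot w_n| .$$

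Its derivative in $\phi$ is a nonzero vector of $T_n$. Its derivative in $n$ equals $\sin\phi\;\ddot w_n/|\dot w_n|$ modulo $T_n$. The map is therefore an immersion for $n\in N_0$ and $\sin\phi\ne0$. The remaining points are covered by the immersions $n\mapsto\pm w_n$.

The preimages of $E$ under these maps are $\mathcal H^1$-null, and so are their projections to $N_0$. Hence $T_n\cap E=\emptyset$ for almost every $n$. For such $n$, any $k$ as in (a) is interior and has $\dot w_k\neq0$. Since $\dot w_k\perp w_k$, it follows that $T_k=T_n$.

On interior neurons with $\dot w_k\ne0$, the map $k\mapsto T_k$ is a $C^1$ curve in the Grassmannian of planes. Its velocity is the linear map

$$\dot T_k:T_k\to\mathbb R^d/T_k,\qquad w_k\mapsto0,\quad\dot w_k\mapsto\ddot w_k .$$

For $n\in N_0$, this map is nonzero and has kernel $\mathbb Rw_n$. By Lemma 2, for almost every $n$, the equality $T_k=T_n$ forces $\dot T_k$ to be a nonzero multiple of $\dot T_n$. The kernels then agree, so $w_k=\pm w_n$.

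Apply Lemma 2 again, to the curves $n\mapsto(w_n,T_n)$ and $k\mapsto(\pm w_k,T_k)$. After a flip, we get $\dot w_k=\lambda_k\dot w_n$ and $\dot T_k=\lambda_k\dot T_n$. Evaluating the second identity at $\dot w_k$ gives $\ddot w_k\equiv\lambda_k^2\ddot w_n$ modulo $T_n$.

(b) Fix such an $n$ and put $v_k=\Pi_nw_k$, so that $g(k)=v_k\cdot\xi$ for $\xi\in T_n^\perp$. There are four cases.

- Endpoints have $v_k\ne0$. They are zeros of $g$ only for $\xi$ in finitely many hyperplanes.
- The pairs $(k,\xi)$ with $k$ interior, $v_k\ne0$ and $v_k\cdot\xi=0$ form a $C^1$ manifold of the same dimension as $T_n^\perp$. Its projection to $\xi$ is critical exactly where $\dot v_k\cdot\xi=0$. By (B2), all these zeros are simple for almost every $\xi$.
- Neurons with $v_k=0\ne\dot v_k$ are isolated, hence countable. Each is a simple zero unless $\xi$ lies in a hyperplane.
- Neurons with $v_k=\dot v_k=0$ are those of (a). They have $g=\dot g=0$ and $\ddot g=\pm\lambda_k^2\,\ddot w_n\cdot\xi$, which is nonzero outside one hyperplane.

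This proves (b). ∎

**Lemma 4.** *Let $\theta$ be generic. For almost every $n$, the only $q\in L^1(N)$ satisfying*

$$\int_N q(k)\operatorname{sign}(w_k\cdot\xi)\,dk=0\quad\text{for almost every }\xi\in T_n^\perp$$

*is $q=0$.*

*Proof.* By (G1), $\Pi_nw_k\neq0$ for almost every $(n,k)$. We first show that, for almost every $(n,k)$, no $l\ne k$ has $\Pi_nw_l$ equal to a nonzero multiple of $\Pi_nw_k$.

Restrict to the open set of pairs at which the five vectors of (G1) are independent, and extend the curves slightly past their endpoints. Such an $l$ gives a zero of

$$\Phi(n,k,l,\alpha_1,\alpha_2,\alpha_3)=\alpha_1w_n+\alpha_2\dot w_n+\alpha_3w_k-w_l,\qquad\alpha_3\neq0 .$$

- Suppose $\alpha_2\ne0$. The derivatives in $\alpha_1,\alpha_2,\alpha_3,k,n$ are $w_n,\dot w_n,w_k,\alpha_3\dot w_k$ and $\alpha_1\dot w_n+\alpha_2\ddot w_n$, which are independent. As $\Phi$ has six variables, these zeros lie locally on a $C^1$ curve.
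- Suppose $\alpha_2=0\ne\alpha_1$, and regard $\Phi$ as a function of the other five variables. The derivatives $w_n,w_k,\alpha_3\dot w_k,\alpha_1\dot w_n$ are independent, so these zeros also lie locally on a $C^1$ curve.
- Suppose $\alpha_1=\alpha_2=0$. Then $w_l=\pm w_k$, which (G2) excludes for almost every $k$.

Countably many $C^1$ curves project to a null subset of $N^2$. This proves the claim.

For almost every $n$, there is thus a Borel set $K\subset N$ of full measure on which $v(k)=\Pi_nw_k/|\Pi_nw_k|$ is injective, with $v(K)\cap(-v(K))=\emptyset$. Let $\mu$ be the image under $v$ of the measure $q(k)\,dk$ on $K$. By (B3), $\mu$ is even. For every Borel set $A\subset K$, the set $v(A)$ is Borel by injectivity, and

$$\int_Aq\,dk=\mu(v(A))=\mu(-v(A))=0 .$$

Hence $q=0$. ∎

### A.3 Proof of Theorem 1

The two networks have the same positive $C^1$ density, hence the same $F$.

**Step 1: every direction occurs.** Take $n$ for which Lemma 3, (G2) and (G4) hold. Almost every $\xi\in T_n^\perp$ is admissible for both networks and satisfies the inequality in (G4). Fix such a $\xi$.

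By Lemma 3 and (G2), its only double zero in $N$ is $n$. Let $\tilde D$ be the set of its double zeros in $\tilde N$, each flipped so that $w_k=w_n$.

The vectors $\nabla U(R\xi)/R$ and $\nabla\tilde U(R\xi)/R$ are bounded for $R\ge1$. By (G4), there is a sequence $R\to\infty$ along which they converge to limits $\zeta$ and $\tilde\zeta$ with $a_n\cdot\zeta\ne0$.

Apply Lemma 1 to both networks with $y=zw_n$, and put $\kappa=\ddot w_n\cdot\xi$. By Lemma 3(a), the integral in (4) for $k\in\tilde D$ equals $|\lambda_k|^{-1}\mathcal A\sigma_k'(z+\beta_k(\xi))$. Equating the two limits and using (7) gives, for all $z$,

$$(a_n\cdot\zeta)\,\sigma_n'\big(z+\beta_n(\xi)\big)=\sum_{k\in\tilde D}\frac{a_k\cdot\tilde\zeta}{|\lambda_k|}\,\sigma_k'\big(z+\beta_k(\xi)\big). \tag{8}$$

The left side has integral $2\,a_n\cdot\zeta\neq0$, so $\tilde D\ne\emptyset$. Thus $\pm w_n$ occurs in $\tilde\theta$ for almost every $n$. By compactness of $\tilde N$, it occurs for every $n$.

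**Step 2: comparing lengths.** For a point $v$ of projective space, let $c(v)$ and $\tilde c(v)$ count the neurons with direction $v$ in the two networks. By (B1),

$$\mathcal L(\theta)=\int c\,d\mathcal H^1,\qquad\mathcal L(\tilde\theta)=\int\tilde c\,d\mathcal H^1 .$$

Condition (G2) gives $c\le1$ almost everywhere. Step 1 then gives $\tilde c\ge c$ almost everywhere, which proves (i).

If $\tilde\theta$ is generic, it is moving, and exchanging roles in (i) shows that the lengths are equal. It remains to treat a moving $\tilde\theta$ of equal length.

In that case $\tilde c=c$ almost everywhere. Matching directions over the set $\{c=\tilde c=1\}$ defines a Borel bijection $\pi$ between subsets of $N$ and $\tilde N$. Since both networks are moving, (B1) shows that these subsets have full measure and that $\pi$ preserves null sets in both directions. It also gives, for integrable $\varphi$,

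$$\int_{\tilde N}\varphi(l)\,dl=\int_N\varphi(\pi k)\,\rho_k\,dk,\qquad\rho_k=\frac{|\dot w_k|}{|\dot w_{\pi k}|}. \tag{9}$$

Flip each neuron $\pi k$ so that $w_{\pi k}=w_k$. This changes neither $a\,\sigma(w\cdot x)$ nor $a\operatorname{sign}(w\cdot\xi)$. Transport the second network to $N$ by setting

$$a_k^\circ=\rho_ka_{\pi k},\qquad\sigma_k^\circ=\sigma_{\pi k},\qquad t_k^\circ=t_{\pi k},\qquad\beta_k^\circ=\beta_{\pi k}.$$

By (9), $a^\circ$ is integrable.

**Step 3: activations and offsets.** For almost every $n$, we now have $\tilde D=\{\pi n\}$. Integrating (8) in $z$ shows that its two coefficients are equal. They are nonzero, so

$$(\sigma_n^\circ)'(z)=\sigma_n'\big(z+\delta(\xi)\big),\qquad\delta=\beta_n-\beta_n^\circ .$$

For almost every $\xi\in T_n^\perp$, this holds at both $\xi$ and $-\xi$. The function $\delta$ is odd by (3). Hence $\sigma_n'$ is invariant under translation by $2\delta(\xi)$. A nonzero integrable function has no nonzero period, so $\delta(\xi)=0$.

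It follows that $\beta^\circ_n=\beta_n$ almost everywhere on $T_n^\perp$. The two activations have the same derivative and the same limits, so $\sigma_n^\circ=\sigma_n$.

**Step 4: influences between neurons.** By (3) and (9), the equality $\beta_n=\beta_n^\circ$ is the hypothesis of Lemma 4 for

$$q(k)=\mathbf 1[t_k<t_n]\,w_n\cdot a_k-\mathbf 1[t_k^\circ<t_n^\circ]\,w_n\cdot a_k^\circ .$$

This expression therefore vanishes for almost every $(n,k)$. By (G1), $w_n\cdot a_k\ne0$ almost everywhere. So, for almost every pair,

$$t_k<t_n\quad\Longrightarrow\quad t_k^\circ<t_n^\circ\ \text{ and }\ w_n\cdot(a_k-a_k^\circ)=0 . \tag{10}$$

For almost every $k$, continuity extends the last equality to all $n$ with $t_n>t_k$. Condition (G3) gives $a_k^\circ=a_k$.

**Step 5: depth.** Pairs with $t_k=t_n$ form a null set. Applying (10) to both orders of a pair gives $t_k<t_n\Leftrightarrow t_k^\circ<t_n^\circ$ almost everywhere. Define

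$$\Lambda(t)=|\{k\in N:t_k<t\}|,\qquad\Lambda^\circ(t)=|\{k\in N:t_k^\circ<t\}| .$$

The intervals of each network cover $[0,1]$, and $\pi$ preserves null sets in both directions. Both functions are therefore absolutely continuous, with derivatives that are positive almost everywhere. They have the same range. Thus $\tau=(\Lambda^\circ)^{-1}\circ\Lambda$ is an increasing homeomorphism of $[0,1]$, and $\tau$ and $\tau^{-1}$ are absolutely continuous.

The agreement of the orders gives $\Lambda(t_n)=\Lambda^\circ(t_n^\circ)$, that is $t_n^\circ=\tau(t_n)$, for almost every $n$. Consequently, for almost every $t$, $\pi$ maps the neurons at depth $t$ bijectively onto those at depth $\tau(t)$. On the set where $\pi$ sends a given unit into a given unit, it acts as $\tau$. Comparison with (9) gives $\rho_n=\dot\tau(t_n)$ almost everywhere. This proves the statement on neurons in Definition 1.

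Finally, (2), (9) and Steps 3–4 give

$$\tilde\psi_{\tau(t)}(x)=x+\int_{t_n<t}a_n\,\sigma_n\big(w_n\cdot\tilde\psi_{\tau(t_n)}(x)\big)\,dn .$$

The solution of (2) is unique, so $\tilde\psi_{\tau(t)}=\psi_t$ for all $t$. Both latent laws are then the image of $\mathcal D_\theta$ under $\psi_1$, and $\tilde U=U$. ∎

### A.4 Proof of Proposition 1

By Fubini's theorem, a condition required almost everywhere holds almost surely if it holds almost surely at almost every fixed argument.

**Input directions in (a).** For neurons in different units, the five vectors of (G1) span a three-dimensional space and an independently rotated plane. These meet trivially almost surely, because $d\ge5$.

For neurons in the same unit, fix $n$, and let $v_k$ be the projection of $w_k$ orthogonally to $\operatorname{span}(w_n,\dot w_n,\ddot w_n)$. Suppose that $v_k$ and $\dot v_k$ are dependent on a set of positive measure. Then either $v$ or the derivative of $v/|v|$ vanishes on a set of positive measure.

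A smooth function has all derivatives zero at accumulation points of its zero set. In either case, $v$ and all its derivatives therefore span at most a line at almost every point of that set. Then $w_k,\dots,w_k^{(4)}$ span at most four dimensions there, contrary to the assumption.

For (G2), a fixed $w_n$ is uniform on the sphere and independent of the curves of the other units, which are null sets.

For (G3), fix a rational $t<1$. Each unit active at depth $1$ spans at least five dimensions over $(t,1]$. Independently rotated subspaces whose dimensions sum to at least $d$ almost surely span $\mathbb R^d$.

**Input directions in (b).** Put $Q_j=W_j+P_j$. Given the other coefficients, $Q_j$ can vanish somewhere only if its constant coefficient lies on a $C^1$ curve. So $w_j$ is almost surely well defined. Normalization does not change the spans involved in (G1)–(G3).

By Hermite interpolation, for $s\ne t$ the vectors $Q_j(t),\dot Q_j(t),\ddot Q_j(t),Q_i(s),\dot Q_i(s)$ have a joint density, whether or not $i=j$. They are thus almost surely independent. The values of $Q_j$ at $d$ distinct depths also have a joint density. Taking depths that tend to $1$, in a unit active there, gives (G3).

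For (G2), fix $(j,t)$, expand $P_j$ around $t$, and fix all coefficients except the linear one. A relation $Q_j(s)=\mu Q_j(t)$ with $s\ne t$ expresses this coefficient as a $C^1$ function of $(s,\mu)$. The image of that function is null in $\mathbb R^d$. For a different unit, apply the same argument to its constant coefficient.

**Output weights in both cases.** Condition on all input directions. For almost every $k$, the vector $a_k$ avoids any fixed hyperplane almost surely. Applied to $w_n^\perp$, this completes (G1). For fixed $n$ and $\xi\ne0$, the tail assumption provides a nonzero limit point $\zeta$ of $\nabla U(R\xi)/R$. Almost surely $a_n\cdot\zeta\ne0$, which gives (G4). ∎

### A.5 Proof of Proposition 2

Let $\xi$ avoid the hyperplanes $w_n^\perp$ of both networks. The encoder differs from the identity by a bounded map, and its log-determinant is bounded. Hence

$$\frac{-\log p(R\xi)-R^2|\xi|^2/2}{R}\longrightarrow\sum_n(a_n\cdot\xi)\operatorname{sign}(w_n\cdot\xi).$$

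The limit is linear on each chamber, and its gradient jumps by $2a_n\ne0$ across $w_n^\perp$. The second network must therefore contain every direction $\pm w_n$. By counting, it contains each exactly once and no others. After flips, it has the same $w_n$ and $a_n$.

Now take $\xi\in w_n^\perp$ outside the other hyperplanes, with $a_n\cdot\xi\ne0$. Along $R\xi+zw_n$, all neurons except $n$ saturate. The gradient of the log-determinant is bounded, so

$$F(R\xi+zw_n)/R\longrightarrow\xi+(a_n\cdot\xi)\,\sigma_n'\big(z+\beta_n(\xi)\big)\,w_n ,$$

where $\beta_n$ is (3) with a sum over earlier layers. As in Step 3, comparing $\xi$ with $-\xi$ shows that the networks have the same $\sigma_n$ and $\beta_n$.

The hyperplanes $w_k^\perp\cap w_n^\perp$ of $w_n^\perp$, for $k\ne n$, are distinct. Across the one indexed by $k$, the function $\beta_n$ jumps by $2\,w_n\cdot a_k\ne0$ if $k$ belongs to an earlier layer than $n$, and does not jump otherwise. This determines the layers and their order. ∎

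### A.6 Proof of Proposition 3

Start the flow from $x$ at depth $t_0$, and let $z_n(x)$ be the argument of $\sigma_n$ along its trajectory $x_t$. Integrate $\frac{d}{dt}|x_t|^2/2$ and use Liouville's formula. Up to a constant, the negative log-density of $V_{t_0}$ is

$$\frac{|x|^2}2+\int_{t_n>t_0}c_n\,h_n\big(z_n(x)\big)\,dn,\qquad h_n(z)=z\sigma_n(z)-\sigma_n'(z).$$

For tanh activations, $h_n'$ and $h_n''$ are uniformly bounded. By Gronwall's inequality, so are the first two derivatives of $z_n(x)$. The Hessian is therefore bounded, and $V_{t_0}$ is a valid latent variable for Model 1. The truncated network has the same output law. It is strictly shorter because the original network is moving.

For an example satisfying (G1)–(G3), choose the directions as in Proposition 1(b) and put $c_n=1$. The joint densities in A.4 also give $w_n\cdot w_k\ne0$ almost everywhere. ∎

### A.7 Proofs of Corollaries 1 and 2

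**Corollary 1.** By (9), $\pi$ preserves the measure $|\dot w_n|\,dn$. The length covered by $\theta$ up to depth $t$ thus equals that covered by $\tilde\theta$ up to depth $\tau(t)$. This gives $\tilde\Psi_u=\Psi_u$.

For a tanh network, the vector field extends holomorphically, with bounded derivative, to a tube $|\operatorname{Im}x|<\varepsilon$ independent of depth. It is real on $\mathbb R^d$, so Gronwall's inequality extends the flow holomorphically to a thinner tube. With a Gaussian latent, $p$ is therefore real analytic. Two analytic probability densities on $\mathbb R^d$ that are proportional on a nonempty open set are equal. ∎

**Corollary 2.** Put $e_\nu=\operatorname{dist}(\hat P_\nu,\mathcal D_\theta)$. Since $X-Z$ is bounded, (B4) applies. Taking $r=(\log\nu)^{-2}$ and using the Borel–Cantelli lemma gives $e_\nu\log\nu\to0$ almost surely. Comparing the objective at $\hat\theta_\nu$ and at $\theta$ gives

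$$\operatorname{dist}(\mathcal D_{\hat\theta_\nu},\mathcal D_\theta)\le2e_\nu+\frac{\mathcal L(\theta)}{\log\nu},\qquad\mathcal L(\hat\theta_\nu)\le\mathcal L(\theta)+e_\nu\log\nu .$$

By the Arzelà–Ascoli theorem, $\mathcal C$ is compact, with the $C^2$ topology on the $W_j$ and the uniform topology on the $a_j,b_j$. The length is continuous in this topology. By Gronwall's inequality and the lower bound on $|\dot w_j|$, so are the output law and the maps $(u,x)\mapsto\Psi_u^{\pm1}(x)$, the latter for locally uniform convergence.

Every limit point of $\hat\theta_\nu$ is thus a moving solution of length at most $\mathcal L(\theta)$. By Theorem 1 and Corollary 1, its encoders are the $\Psi_u$. The convergence follows by compactness. ∎

## B Background

**(B1) Area formula.** For a $C^1$ curve $\gamma$ in a Riemannian manifold and a Borel function $\varphi\ge0$,

$$\int\varphi(s)\,|\dot\gamma(s)|\,ds=\int\sum_{s:\gamma(s)=v}\varphi(s)\,d\mathcal H^1(v).$$

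Hence $\gamma$ maps null sets, and the set $\{\dot\gamma=0\}$, to $\mathcal H^1$-null sets. If $\dot\gamma\ne0$ almost everywhere, preimages of $\mathcal H^1$-null sets are null. A $C^1$ immersion of any dimension is locally bi-Lipschitz, so its preimages of $\mathcal H^1$-null sets are $\mathcal H^1$-null.

**(B2) Sard's theorem.** The critical values of a $C^1$ map between manifolds of equal dimension form a null set.

**(B3) Hemispherical transform** (due to Funk; see Rubin 1999). Let $\mu$ be a finite signed measure on the unit sphere of a Euclidean space. If $\int\operatorname{sign}(v\cdot\xi)\,d\mu(v)=0$ for almost every $\xi$, then $\mu$ is even. The reason is that this kernel multiplies every odd spherical harmonic by a nonzero constant.

**(B4) Empirical measures** (Fournier and Guillin 2015, Theorem 2). Let $P$ be a law on $\mathbb R^d$, $d\ge3$, with $\int e^{\varepsilon|x|^2}dP<\infty$ for some $\varepsilon>0$. There are constants $c,C>0$ such that, for all $\nu\ge1$ and $0<r\le1$,

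$$\mathbb P\big(\operatorname{dist}(\hat P_\nu,P)\ge r\big)\le Ce^{-c\nu r^d}.$$
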